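\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inn}{int}

\title{A Short Existence Proof for the Maximal Pareto Front\\ in Multi Physics Shape Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elastic component stands in a potential flow through a shroud and is loaded by the pressure of the fluid. Its shape varies over a bounded family of $C^{k,\alpha}$ deformations, $k\ge2$, and is judged by several volume and surface functionals of the states and their derivatives. Gottschalk and Reese showed that Pareto optimal shapes exist and that the set of attainable objective values has the same Pareto front as its closure. We give a short proof of this theorem that uses no estimate uniform in the shape. One diffeomorphism of space carries both equations to the limit shape of a given sequence, where they become small perturbations of two invertible operators. It follows that the attainable set is compact.
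\end{abstract}

\section{Introduction}

A turbine vane should cause little friction and survive many load cycles. Both properties depend on its shape, and they are linked, since the flow around the vane supplies the load. As one shape will rarely be best in both respects, one looks for Pareto optimal shapes, which cannot be improved in one objective without a loss in another \cite{Ehrgott}.

For a single objective, existence is usually derived from the compactness of the graph of the map from shapes to states; see, e.g., \cite{Chenais,HM}. Failure probabilities involve derivatives of the displacement on the surface and call for classical solutions. In that setting, graph compactness was obtained from uniform Schauder estimates by Gottschalk and Schmitz \cite{GS} for elasticity and by Bittner and Gottschalk \cite{BG} for thermoelasticity. For two objectives and weak solutions, Doganay et al.\ \cite{Doganay} found Pareto optimal shapes by minimizing a weighted sum.

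Gottschalk and Reese \cite{GR} couple elasticity to a potential flow. Their main theorem, at the end of \cite[Section 4]{GR}, states that the Pareto front is nonempty and maximal: it does not change when the attainable set is replaced by its closure. Their proof is the only one we know. It establishes a uniform cone condition and requires the constants in two Schauder estimates, an interpolation inequality, the inequalities of Poincar\'e and Korn, and an extension theorem to be independent of the shape. From this it derives the compactness of two solution sets and of the graph, and then applies an abstract existence theorem.

Here we prove the theorem without these steps. We first select the limit $\Omega$ of a sequence of shapes $\Omega_n$ and then work on $\Omega$ alone. We construct diffeomorphisms of $\R^3$ that take $\Omega$ to $\Omega_n$, preserve the shroud, and tend to the identity in $C^{k,\beta}$ for $\beta<\alpha$. The transformed differential operators converge in norm, so the solutions converge as well. From elliptic theory we use only the unique solvability of the two equations on a single domain, which is already needed to state the problem.

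Transforming an equation to a fixed domain and perturbing the operator is a classical method of shape calculus; see Murat and Simon \cite{MS} and Henry \cite{Henry}. Bittner \cite{Bittner} studies the transformed elasticity equation in H\"older spaces, by way of weak solutions and compact embeddings, to obtain shape derivatives. Fumagalli, Parolini and Verani \cite{FPV} prove the existence of optimal shapes for Stokes flow on a reference domain. Our contribution is to show that the perturbation argument can replace all the uniform estimates of \cite{GR}, and to construct a transformation that serves the solid and the fluid at once.

Sections \ref{sec:system} and \ref{sec:problem} recall the model and the optimization problem. Section \ref{sec:existence} contains the whole proof. A consequence for scalarization is noted in Section \ref{sec:scal}, and Section \ref{sec:concl} concludes. The classical results that we use are stated in Appendix \ref{app}.

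\section{The Multi Physics System}\label{sec:system}

Fix integers $2\le r\le k$ and exponents $0<\beta<\alpha\le1$. Shapes will be of class $C^{k,\alpha}$, and cost functionals may contain derivatives up to order $r$. For $r=2$, the regularity required of the data is that used in \cite{GR}. A $C^{k,\alpha}$ domain is bounded, connected and lies locally on one side of its $C^{k,\alpha}$ boundary. We write $\nu$ for the outward unit normal and $1_Z$ for the indicator function of a set $Z$.

\subsection{Potential Flow}

The shroud $D$ and the component $\Omega$ are compact $C^{k,\alpha}$ domains in $\R^3$. The fluid region and the wetted surface are
\[
D_\Omega=\inn(D)\setminus\Omega,\qquad \Gamma_\Omega=\partial\Omega\cap D .
\]
The flow potential $\phi_\Omega$ solves
\begin{equation}\label{eq:flow}
\Delta\phi=0\ \text{ in }D_\Omega,\qquad
\partial_\nu\phi=g\ \text{ on }\partial D\setminus\Omega,\qquad
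\partial_\nu\phi=0\ \text{ on }\Gamma_\Omega,\qquad \phi(x_0)=0,
\end{equation}
where $x_0\in\cl(D_\Omega)$ is a given point. The model rests on the following assumptions.
\begin{itemize}
\item[(A1)] $D_\Omega$ is a $C^{k,\alpha}$ domain, and $\Gamma_\Omega$ is part of its boundary.
\item[(A2)] $g\in C^{r-1,\alpha}(\partial D)$ has integral zero, and its support, the inlet and outlet, does not meet $\Omega$.
\end{itemize}
We put $g=0$ off $\partial D$, so that the boundary condition reads $\partial_\nu\phi=g$ on all of $\partial D_\Omega$. By Theorem \ref{thm:classical}(i), there is a unique solution $\phi_\Omega\in C^{r,\beta}(\cl(D_\Omega))$.

\subsection{Linear Elasticity}

The component is clamped along the boundary of an open ball $B$ with $\cl(B)\subset\inn(\Omega)\setminus D$. Let $\sigma(u)=\lambda(\nabla\cdot u)I+\mu(\nabla u+\nabla u^\top)$ with constants $\lambda,\mu>0$. The displacement $u_\Omega$ solves
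\begin{equation}\label{eq:el}
-\nabla\cdot\sigma(u)=f\ \text{ in }\inn(\Omega\setminus B),\qquad
u=0\ \text{ on }\partial B,\qquad
\sigma(u)\nu=q_\Omega\nu\ \text{ on }\partial\Omega .
\end{equation}
Here $f\in C^{r-2,\alpha}(\Omega^{\mathrm{ext}},\R^3)$ is given on a compact $C^{k,\alpha}$ domain $\Omega^{\mathrm{ext}}\supset\Omega$. The surface load comes from Bernoulli's law and is zero outside the shroud:
\[
q_\Omega=1_{\Gamma_\Omega}\,p_\Omega,\qquad
p_\Omega=\chi\cdot\bigl(\tfrac12\rho|\nabla\phi_\Omega|^2-p_{\mathrm{st}}\bigr),
\]
with constants $\rho,p_{\mathrm{st}}$ and a weight $\chi\in C^{r-1,\alpha}(D)$. As in \cite{GR}, the continuation by zero is taken to be regular:
\begin{itemize}
\item[(A3)] $q_\Omega\in C^{r-1,\beta}(\partial\Omega)$.
\end{itemize}
The model of \cite{GR} is the case $\chi=1$. We allow a weight because (A3) is automatic if $\chi$ vanishes near $\partial D$. By Theorem \ref{thm:classical}(ii), there is a unique solution $u_\Omega\in C^{r,\beta}(\Omega\setminus B,\R^3)$.

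\subsection{Reliability and Efficiency}

The motivating objectives measure the risk of fatigue failure and the friction loss:
\begin{equation}\label{eq:examples}
J_R(\Omega)=\int_{\Gamma_\Omega}N_{\det}(\nabla u_\Omega,\nabla^2u_\Omega)^{-m}\,dA,\qquad
J_E(\Omega)=c\int_{\Gamma_\Omega}|\nabla\phi_\Omega|^{5/2}\,d_\Omega^{-1/2}\,dA .
\end{equation}
Here $N_{\det}$ is the deterministic life, $m$ and $c$ are positive constants, and $d_\Omega$ is the distance from the leading edge, measured along $\partial\Omega$. We refer to \cite[Section 2.3]{GR} for the physical background.

\section{The Multi Criteria Optimization Problem}\label{sec:problem}

\begin{definition}[Admissible Shapes]\label{def:shapes}
Let $\Omega_0\subset\Omega^{\mathrm{ext}}$ be a compact $C^{k,\alpha}$ domain and $K>0$. The set $U^{\mathrm{ad}}$ of design variables consists of the $C^{k,\alpha}$ diffeomorphisms $\psi$ of $\Omega^{\mathrm{ext}}$ with
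\begin{equation}\label{eq:design}
\|\psi\|_{C^{k,\alpha}}\le K,\qquad\|\psi^{-1}\|_{C^{k,\alpha}}\le K,\qquad
\psi=\id\ \text{ on }\Omega_0\setminus D,\qquad\psi(\Omega_0\cap D)\subset D .
\end{equation}
Let $U\neq\emptyset$ be $U^{\mathrm{ad}}$ or any subset of it that is closed under uniform convergence. The admissible shapes are $\mathcal O=\{\psi(\Omega_0):\psi\in U\}$. Each of them is assumed to satisfy the conditions of Section \ref{sec:system}, with the same data.
\end{definition}

The last two conditions in \eqref{eq:design} say that the part of the component outside the shroud does not change. They spell out the condition $\psi|_{\cl(\Omega\setminus D)}=\id$ of \cite{GR}, which we read as applying to the component before and after deformation. We do not assume that $\psi$ preserves $D$, or even that it is defined on all of $D$.

\begin{definition}[Local Cost Functionals]\label{def:cost}
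Let $v=(u_\Omega,\phi_\Omega)$, with both states extended to $C^r$ functions on $\R^3$, and write $[v](x)=(x,v(x),\nabla v(x),\dots,\nabla^rv(x))$. A local cost functional is an expression
\[
J(\Omega)=\int_\Omega\mathcal F_{\mathrm{vol}}([v])\,dx+\int_{\partial\Omega}\mathcal F_{\mathrm{sur}}([v])\,dA+\int_{\Gamma_\Omega}\mathcal F_{\mathrm{wet}}([v])\,dA
\]
with continuous real integrands, whose value does not depend on the choice of the extensions.
\end{definition}

The last requirement says that $J$ is a function of the triple $(\Omega,u_\Omega,\phi_\Omega)$. It holds whenever each state is evaluated only where it is defined. The general form in \cite{GR} consists of the first two integrals, and we have added the third in view of \eqref{eq:examples}.

\begin{definition}[Pareto Optimality]
Order $\R^l$ componentwise. For $Z\subset\R^l$, let $Z_N$ be the set of nondominated points, i.e., of those $z\in Z$ for which $y\in Z$ and $y\le z$ imply $y=z$. Given cost functionals $\boldsymbol J=(J_1,\dots,J_l)$, put $\mathcal Y=\boldsymbol J(\mathcal O)$. Then $\mathcal Y_N$ is the Pareto front, and $\Omega\in\mathcal O$ is Pareto optimal if $\boldsymbol J(\Omega)\in\mathcal Y_N$.
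\end{definition}

\section{Existence of a Maximal Pareto Front}\label{sec:existence}

\subsection{Convergence of Shapes}

We need the following elementary fact twice, both times where the component meets the wall of the shroud.

\begin{lemma}[Continuation by Zero]\label{lem:zero}
Let $M\subset\R^3$ be a compact $C^{k,\alpha}$ submanifold, possibly with boundary. Let $Z\subset M$ be closed and $a\in C^{j,\beta}(M)$, $1\le j\le k$. If $1_Za\in C^j(M)$, then
\[
\|1_Za\|_{C^{j,\beta}(M)}\le C\|a\|_{C^{j,\beta}(M)}
\]
with $C$ independent of $a$. The hypothesis holds if $a$ and its derivatives up to order $j$ vanish on the boundary of $Z$ in $M$.
\end{lemma}

\begin{proof}
Work in finitely many charts with convex parameter sets, and let $b=1_Za$ and $|\gamma|\le j$. By continuity, $\partial^\gamma b=\partial^\gamma a$ on the closure of the interior of $Z$ in $M$, and $\partial^\gamma b=0$ on the closure of $M\setminus Z$. These two closed sets cover $M$. A segment from a point $x$ of the first to a point $y$ of the second therefore contains a point $z$ of both, and
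\[
|\partial^\gamma b(x)-\partial^\gamma b(y)|=|\partial^\gamma a(x)-\partial^\gamma a(z)|,\qquad |x-z|\le|x-y| .
\]
This gives the estimate. Under the last condition of the lemma, the functions $1_Z\partial^\gamma a$ are continuous, and for $|\gamma|<j$ they are $o(|x-z|)$ at each boundary point $z$ of $Z$. Hence they are the derivatives of $b$.
\end{proof}

\begin{lemma}[Compactness of Shapes]\label{lem:shapes}
Every sequence in $\mathcal O$ has a subsequence $(\Omega_n)$ for which there are $\Omega\in\mathcal O$ and diffeomorphisms $T_n$ of $\R^3$ with
\begin{equation}\label{eq:T}
T_n(\Omega)=\Omega_n,\qquad T_n=\id\ \text{ outside }\inn(D),\qquad\|T_n-\id\|_{C^{k,\beta}(\R^3)}\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Omega_n=\psi_n(\Omega_0)$. By Lemma \ref{lem:holder}(i), we may assume that $\psi_n$ and $\psi_n^{-1}$ converge in $C^{k,\beta}$. The limits are inverse to each other and inherit \eqref{eq:design}, so $\psi=\lim\psi_n$ lies in $U$. Put $\Omega=\psi(\Omega_0)$ and $a_n=(\psi_n-\psi)\circ\psi^{-1}$ on $\Omega$. Then $\id+a_n$ maps $\Omega$ onto $\Omega_n$, and $a_n\to0$ in $C^{k,\beta}(\Omega)$. Also, $a_n=0$ on $\Omega\setminus D=\Omega_0\setminus D$.

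Every $x\in\Omega\setminus\inn(D)$ is a limit of points of the open set $\inn(\Omega)\setminus D$. This is clear unless $x\in\partial\Omega\cap\partial D$. In that case $x\in\partial D_\Omega$ by (A1). Since $D_\Omega$ lies inside $D$ and outside $\Omega$, its outward normal $\nu$ at $x$ is the outward normal of $D$ and the inward normal of $\Omega$. So $x+t\nu\in\inn(\Omega)\setminus D$ for small $t>0$. It follows that
\begin{equation}\label{eq:flat}
a_n\text{ and its derivatives up to order }k\text{ vanish on }\Omega\setminus\inn(D).
\end{equation}

Take a closed ball $Q$ with $D\cup\Omega\subset\inn(Q)$, and let $M=Q\setminus D_\Omega$. This set contains $\Omega$ and has a $C^{k,\alpha}$ boundary by (A1). As $M\setminus\Omega$ does not meet $\inn(D)$, the boundary of $\Omega$ in $M$ lies in $\Omega\setminus\inn(D)$. Extend $a_n$ to $M$ by Lemma \ref{lem:holder}(ii). Then \eqref{eq:flat} and Lemma \ref{lem:zero} give $1_\Omega a_n\to0$ in $C^{k,\beta}(M)$.

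Finally, extend $1_\Omega a_n$ from $M$ into $D_\Omega$ by Lemma \ref{lem:holder}(ii), and by zero outside $Q$. The resulting maps $\tilde a_n$ tend to $0$ in $C^{k,\beta}(\R^3)$, equal $a_n$ on $\Omega$, and vanish outside $\inn(D)$. For large $n$ they are contractions, so $T_n=\id+\tilde a_n$ is a diffeomorphism of $\R^3$ satisfying \eqref{eq:T}.
\end{proof}

A bijection that fixes the complement of $\inn(D)$ maps $\inn(D)$ onto itself. Thus $T_n$ maps $D_\Omega$, $\Gamma_\Omega$ and $\Omega\setminus B$ onto the corresponding sets for $\Omega_n$. It fixes $\partial B$ and $\partial D$ pointwise, so that $g\circ T_n=g$.

\subsection{Convergence of States}

Let $A$ be an isomorphism of Banach spaces, and let $A_n\to A$ in operator norm. Then
\begin{equation}\label{eq:perturb}
A_nw_n\to Aw\quad\Longrightarrow\quad w_n\to w .
\end{equation}
Indeed, $A(w_n-w)=(A_nw_n-Aw)-(A_n-A)w_n$ gives $\|w_n-w\|\le o(1)(1+\|w_n-w\|)$.

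\begin{lemma}[Convergence of States]\label{lem:states}
If $\Omega_n,\Omega\in\mathcal O$ and $T_n$ satisfy \eqref{eq:T}, then
\[
\phi_{\Omega_n}\circ T_n\to\phi_\Omega\ \text{ in }C^{r,\beta}(\cl(D_\Omega)),\qquad
u_{\Omega_n}\circ T_n\to u_\Omega\ \text{ in }C^{r,\beta}(\Omega\setminus B).
\]
\end{lemma}

\begin{proof}
\emph{The operators.} On the limit shape, consider
\[
A\phi=\bigl(\Delta\phi+\phi(x_0),\ \partial_\nu\phi|_{\partial D_\Omega}\bigr),\qquad
Eu=\bigl(-\nabla\cdot\sigma(u),\ \sigma(u)\nu|_{\partial\Omega}\bigr),
\]
for $\phi\in C^{r,\beta}(\cl(D_\Omega))$ and for $u\in C^{r,\beta}(\Omega\setminus B,\R^3)$ vanishing on $\partial B$. By Theorem \ref{thm:classical}, both are bounded bijections onto the respective spaces $C^{r-2,\beta}\times C^{r-1,\beta}$ of interior and boundary data, and hence isomorphisms. In the case of $A$, the compatibility condition determines the number $\phi(x_0)$, which in turn fixes the free constant.

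Let $A_n$ and $E_n$ be the same operators for $\Omega_n$, written in the variable $x$ through $y=T_n(x)$. They act between the same spaces as $A$ and $E$. By the chain rule, they arise from $A$ and $E$ by the substitutions
\[
\nabla\ \mapsto\ P_n\nabla,\qquad
\nu\ \mapsto\ \nu_n=\frac{P_n\nu}{|P_n\nu|},\qquad
x_0\ \mapsto\ T_n^{-1}(x_0),
\]
where $P_n$ is the inverse transpose of the Jacobian matrix of $T_n$. H\"older spaces are Banach algebras, so $P_n\to I$ and $\nu_n\to\nu$ in $C^{k-1,\beta}$. For the same reason, $P_n\nabla\to\nabla$ in the norm of operators $C^{j,\beta}\to C^{j-1,\beta}$, $1\le j\le k$. The point evaluations also converge in norm, since $C^{r,\beta}$ embeds into the Lipschitz functions. Therefore $A_n\to A$ and $E_n\to E$ in operator norm.

\emph{The flow.} The function $w_n=\phi_{\Omega_n}\circ T_n$ satisfies $A_nw_n=(0,g)=A\phi_\Omega$. By \eqref{eq:perturb}, $w_n\to\phi_\Omega$.

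\emph{The displacement.} The functions $f\circ T_n$ and $\chi\circ T_n$ converge uniformly to $f$ and $\chi$, and they are bounded in $C^{r-2,\alpha}(\Omega)$ and $C^{r-1,\alpha}(D)$, respectively. By Lemma \ref{lem:holder}(i), they converge in $C^{r-2,\beta}$ and $C^{r-1,\beta}$. Hence
\[
e_n:=p_{\Omega_n}\circ T_n-p_\Omega=(\chi\circ T_n)\bigl(\tfrac12\rho|P_n\nabla w_n|^2-p_{\mathrm{st}}\bigr)-p_\Omega\longrightarrow0
\quad\text{in }C^{r-1,\beta}(\cl(D_\Omega)).
\]
Extend $e_n$ to $\R^3$ by Lemma \ref{lem:holder}(ii). On $\partial\Omega$ we have $q_{\Omega_n}\circ T_n-q_\Omega=1_{\Gamma_\Omega}e_n$. This function is of class $C^{r-1}$ by (A3), so it tends to $0$ in $C^{r-1,\beta}(\partial\Omega)$ by Lemma \ref{lem:zero}. Thus
\[
E_n(u_{\Omega_n}\circ T_n)=\bigl(f\circ T_n,\ (q_{\Omega_n}\circ T_n)\nu_n\bigr)\longrightarrow(f,\ q_\Omega\nu)=Eu_\Omega,
\]
and \eqref{eq:perturb} applies again.
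\end{proof}

\subsection{Pareto Optimality}

\begin{theorem}[Gottschalk and Reese]\label{thm:main}
Let $k\ge2$ and $0<\alpha\le1$, and let $J_1,\dots,J_l$ be local cost functionals on $\mathcal O$. Then a Pareto optimal shape exists, and $\mathcal Y_N=\cl(\mathcal Y)_N$. More precisely, $\mathcal Y$ is compact, and for each $\Omega'\in\mathcal O$ there is a Pareto optimal $\Omega^*$ with $\boldsymbol J(\Omega^*)\le\boldsymbol J(\Omega')$.
\end{theorem}

\begin{proof}
Given a sequence in $\mathcal O$, take $\Omega_n$, $\Omega$ and $T_n$ from Lemma \ref{lem:shapes}. Let $v$ be a $C^{r,\beta}$ extension of $(u_\Omega,\phi_\Omega)$ to $\R^3$. By Lemmas \ref{lem:states} and \ref{lem:holder}(ii), the pair $(u_{\Omega_n}\circ T_n-u_\Omega,\ \phi_{\Omega_n}\circ T_n-\phi_\Omega)$ has an extension $z_n$ with $z_n\to0$ in $C^{r,\beta}(\R^3)$. Then $v_n=(v+z_n)\circ T_n^{-1}$ extends the states of $\Omega_n$, and
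\[
(\nabla^jv_n)\circ T_n=(P_n\nabla)^j(v+z_n)\longrightarrow\nabla^jv\quad\text{uniformly on }\Omega,\qquad0\le j\le r .
\]
Now substitute $y=T_n(x)$ in the integrals that define $J_i(\Omega_n)$. They become integrals over the fixed compact sets $\Omega$, $\partial\Omega$ and $\Gamma_\Omega$. We have $[v_n]\circ T_n\to[v]$ uniformly, and the volume and surface Jacobians tend uniformly to $1$. Hence $\boldsymbol J(\Omega_n)\to\boldsymbol J(\Omega)$. This shows that $\mathcal Y$ is compact. In particular, $\mathcal Y=\cl(\mathcal Y)$ and $\mathcal Y_N=\cl(\mathcal Y)_N$.

Given $\Omega'$, minimize $y_1+\dots+y_l$ over the nonempty compact set $\{y\in\mathcal Y:y\le\boldsymbol J(\Omega')\}$. A point of $\mathcal Y$ dominating a minimizer would lie in this set and have a smaller sum. So every minimizer belongs to $\mathcal Y_N$.
\end{proof}

\begin{remark}[Friction Loss]
Because of its singular weight, $J_E$ is not covered by Definition \ref{def:cost}, but it may be included among the $J_i$. As in \cite{GR}, the leading edge $L\subset\partial\Omega_0$ is kept fixed. We take it to be a point or a compact rectifiable curve with $\psi(L)=L$ for all $\psi\in U$. Then $T_n(L)=L$, and $T_n$ changes the lengths of all curves by a factor that tends uniformly to $1$. Thus $d_{\Omega_n}\circ T_n=(1+o(1))d_\Omega$ uniformly. The weight $d_\Omega^{-1/2}$ is integrable, since $\{d_\Omega<t\}$ has area $O(t)$. So the same substitution gives $J_E(\Omega_n)\to J_E(\Omega)$.
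\end{remark}

\begin{remark}[Semicontinuous Integrands]
Suppose that the integrands are only lower semicontinuous, with values in $[0,\infty]$. Then Fatou's lemma gives $J_i(\Omega)\le\liminf J_i(\Omega_n)$ in the proof above. So for each $z$ in the closure of $\mathcal Y$ in $[0,\infty]^l$ there is $y\in\mathcal Y$ with $y\le z$. This again implies $\mathcal Y_N=\cl(\mathcal Y)_N$. The front is nonempty, as it contains the minimizers of $\sum_i\arctan z_i$ on $\cl(\mathcal Y)$.
\end{remark}

\section{Scalarization}\label{sec:scal}

The stability of the two scalarization methods in \cite[Section 5]{GR} now follows by the usual argument for Berge's maximum theorem \cite{Berge}. Let $d_H$ be the Hausdorff distance. Since \eqref{eq:T} implies $d_H(\Omega_n,\Omega)\to0$, the space $(\mathcal O,d_H)$ is compact. The proof of Theorem \ref{thm:main}, applied to the subsequences of a convergent sequence, shows that $\boldsymbol J$ is continuous on it.

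\begin{corollary}[Weighted Sum and $\epsilon$-Constraint Methods]
Let $\theta^n\to\theta$ in $\R^l$, and let $\zeta_\theta\subset\mathcal O$ be the set of minimizers of either
\begin{itemize}
\item[(i)] the weighted sum $\sum_i\theta_iJ_i$, or
\item[(ii)] one functional $J_j$ subject to $J_i\le\theta_i$ for $i\ne j$.
\end{itemize}
In case (ii), assume that $\theta^n\ge\theta$ and that some shape is feasible for $\theta$. Then the sets $\zeta_{\theta^n}$ and $\zeta_\theta$ are nonempty, and
\[
\sup_{\Omega\in\zeta_{\theta^n}}\ \inf_{\Omega'\in\zeta_\theta}d_H(\Omega,\Omega')\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
Minimizers exist by compactness. It suffices to show that every cluster point $\Omega$ of shapes $\Omega_n\in\zeta_{\theta^n}$ lies in $\zeta_\theta$. By continuity, $\Omega$ is feasible for $\theta$. Any $\Omega'$ that is feasible for $\theta$ is feasible for $\theta^n$, and is no better there than $\Omega_n$. This inequality passes to the limit.
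\end{proof}

\section{Conclusions}\label{sec:concl}

The existence and maximality of the Pareto front follow from the compactness of the design variables and the invertibility of the state operators on one shape at a time. The small loss in the H\"older exponent, which compactness requires in any case, also makes the transformed operators converge in norm. No constant has to be tracked across the family of shapes. A further linear equation, e.g., for heat conduction, can be added in the same way, provided that it is uniquely solvable in H\"older spaces and that its transformed operator and data converge.

\appendix
\section{Appendix}\label{app}

The following classical results each concern one fixed domain. As before, $2\le r\le k$ and $0<\beta<\alpha\le1$.

\begin{lemma}[H\"older Spaces]\label{lem:holder}
Let $G\subset\R^3$ be a compact $C^{k,\alpha}$ domain or a finite disjoint union of such domains.
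\begin{itemize}
\item[(i)] For $0\le j\le k$, bounded subsets of $C^{j,\alpha}(G)$ are relatively compact in $C^{j,\beta}(G)$.
\item[(ii)] For $1\le j\le k$, every $a\in C^{j,\beta}(G)$ has a compactly supported extension $\tilde a$ with $\|\tilde a\|_{C^{j,\beta}(\R^3)}\le C\|a\|_{C^{j,\beta}(G)}$, where $C=C(G,j,\beta)$.
\end{itemize}
\end{lemma}

Part (i) is the Arzel\`a--Ascoli theorem for H\"older spaces, cf.\ \cite[Lemma 6.36]{GT}. Part (ii) is \cite[Lemma 6.37]{GT}.

\begin{theorem}[Classical Solvability]\label{thm:classical}
Let $G\subset\R^3$ be a compact $C^{k,\alpha}$ domain.
\begin{itemize}
\item[(i)] Let $h\in C^{r-2,\beta}(G)$ and $b\in C^{r-1,\beta}(\partial G)$. The problem $\Delta\phi=h$, $\partial_\nu\phi=b$ has a solution in $C^{r,\beta}(G)$ if and only if $\int_Gh\,dx=\int_{\partial G}b\,dA$. The solution is unique up to an additive constant.
\item[(ii)] Let $\partial G$ be the disjoint union of two closed sets $S_0\ne\emptyset$ and $S_1$. For $h\in C^{r-2,\beta}(G,\R^3)$ and $b\in C^{r-1,\beta}(S_1,\R^3)$, there is exactly one $u\in C^{r,\beta}(G,\R^3)$ with $-\nabla\cdot\sigma(u)=h$, $u=0$ on $S_0$ and $\sigma(u)\nu=b$ on $S_1$.
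\end{itemize}
\end{theorem}

Part (i) is \cite[Theorem 3.1]{Nardi}, combined for $r>2$ with the regularity theory of \cite{ADN1}. Part (ii) is the Schauder theory of \cite{ADN2} for the displacement-traction problem with disjoint boundary parts \cite[Section 6.3]{Ciarlet}; see \cite[Section 2.3]{Bittner} for an account in H\"older spaces.

\end{document}
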